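# Approximate Blind Block Term Decomposition Is NP-Hard, Even with Polynomially Conditioned Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind block term decomposition (BBTD) splits a tensor into independent blocks whose number and sizes are not given. When the factor matrices have full column rank, Cai and Li compute an exact BBTD by linear algebra, and they apply the same method to noisy data. We prove limits on what any such method can guarantee. Fix the order $N\ge3$, and let $d$ be the largest dimension.

1) For all constants $\gamma,B>0$, it is NP-hard to distinguish tensors within $d^{-B}$ of a two-term decomposition whose factors have condition number at most $d^\gamma$ from tensors at distance at least $d^{-2}$ from every decomposition with two or more terms and nonsingular factors. Thus no polynomial time algorithm is polynomially stable in the worst case, unless P = NP. Unless NP = RP, computing a good decomposition also stays hard under Gaussian noise.

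2) Consider unit norm tensors of full multilinear rank whose unfoldings have singular values bounded below. Their distance to a decomposable tensor is bounded by a power of the second smallest singular value of the Cai–Li linear system, with no eigenvalue gap assumption. An explicit example shows that the best exponent is $\Theta(1/d)$.

## 1 Introduction

Many tensor problems are NP-hard in general (Håstad 1990; Hillar and Lim 2013), but become linear algebra once the factor matrices have independent columns. For the CP decomposition (CPD), this simplification survives noise. The error of the simultaneous diagonalization algorithm is at most the noise level times a polynomial in the dimension and the conditioning of the factors (Bhaskara et al. 2014; Goyal, Vempala, and Xiao 2014).

The block term decomposition (BTD) of De Lathauwer (2008) replaces the diagonal core of the CPD by a block diagonal one. Cai and Li (2021) studied its blind version, in which the block structure is also unknown. They showed that, for factors of full column rank, the blocks can be read off from a generic solution of a linear system. For noisy data they solve the system approximately and cluster the eigenvalues of the solution.

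Their Theorem 4 bounds the resulting error. The bound involves the separation of the computed clusters and the conditioning of the computed transformations, and neither is controlled in advance. One would like a guarantee that depends only on the noise and on the true decomposition, as for the CPD. We show that no polynomial time algorithm has a polynomial guarantee of this kind, unless P = NP.

**Related Work.** The solution space of the linear system is known in algebra as the centroid (Wilson 2012; Brooksbank, Maglione, and Wilson 2020). Extending Buczyńska et al. (2015), Canino, Flavi, and Jelisiejew (2025) proved that a tensor of full multilinear rank has a nontrivial centroid exactly when it is a limit of direct sums. Our Theorem 4 is a quantitative version of one direction of this result.

Noise bounds are known for joint block diagonalization (Cai and R.-C. Li 2017; Cai and Li 2020) and for vector space decomposition (Chandra et al. 2024). They depend on further spectral quantities of the associated linear systems. On the negative side, Gu (1995) proved that finding a well conditioned similarity that block diagonalizes a matrix is NP-hard. In our lower bound, the output may be arbitrarily ill conditioned and may lose any polynomial factor in accuracy.

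Our reduction uses the long code of Bellare, Goldreich, and Sudan (1998). Decoding from functions of boundedly many variables follows Austrin, Guruswami, and Håstad (2017). Using all small sets of variables in place of the PCP theorem is in the spirit of Barto and Kozik (2022). We also rely on the theorem of Kothari et al. (2026) on the rational degree of Boolean functions.

**Our Contribution.** We prove that, for each fixed order $N\ge3$, approximate BBTD is NP-hard within every polynomial factor (Theorem 1). This holds even when the factors have condition number at most $d^\gamma$, for any fixed $\gamma>0$, and the block sizes are known. Assuming NP $\ne$ RP, we extend the lower bound to worst-case signals observed in Gaussian noise (Theorem 2). We then determine, up to a constant factor, the best exponent in a gap-free bound for the distance to a decomposable tensor, for tensors with well conditioned unfoldings (Theorems 3 and 4).

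**Organization.** Section 2 fixes definitions. Section 3 builds tensors from networks of small algebras and proves that they are rigid under perturbation. Section 4 proves the hardness results, and Section 5 treats the error exponent. Section 6 lists open cases.

**Notation.** Tensors have size $I_1\times\cdots\times I_N$, with $N\ge3$ fixed and all $I_n\ge2$. We put $d=\max_nI_n$. The mode-$n$ unfolding of $\mathcal T$ is $T_{(n)}$. For a tuple $Z=(Z_1,\dots,Z_N)$ of square matrices, $Z_n\mathcal T$ means $\mathcal T\times_nZ_n$. Operators acting on different modes commute. The spectral norm is $\|\cdot\|$, and $\operatorname{dist}$ refers to the Frobenius norm $\|\cdot\|_F$. All constants may depend on $N$.

## 2 Preliminary

**Definition 1.** *$\mathbb D_R$ is the set of complex tensors $\mathcal S\times_1A^{(1)}\cdots\times_NA^{(N)}$, where every $A^{(n)}$ is nonsingular and $\mathcal S$ is block diagonal with $R$ blocks, each of positive size in every mode. The subset $\mathbb D_2(\kappa)\subset\mathbb D_2$ consists of the tensors having a real decomposition with two blocks of equal size and $\|A^{(n)}\|\,\|(A^{(n)})^{-1}\|\le\kappa$ for all $n$.*

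Merging blocks shows that $\mathbb D_R\subset\mathbb D_2$ for $R\ge2$. For tensors of full multilinear rank, nonsingularity of the factors is what Assumption A of Cai and Li (2021) amounts to.

**Definition 2.** *A tensor is well scaled if it has full multilinear rank, $\|\mathcal T\|_F\le d$, and $\sigma_{\min}(T_{(n)})\ge1$ for all $n$.*

**The Linear System.** Up to transposing $Z_2,\dots,Z_N$, the space studied by Cai and Li is
$$\mathscr N(\mathcal T)=\{Z\mid Z_1\mathcal T=\cdots=Z_N\mathcal T\},$$
which we take over $\mathbb C$. It always contains the identity tuple. The first informative singular value of the system is therefore the second smallest one, $\hat\sigma_2$, given by
$$\hat\sigma_2(\mathcal T)^2=\min\Big\{\sum_{n=2}^N\|(Z_1-Z_n)\mathcal T\|_F^2\ \Big|\ \sum_n\|Z_n\|_F^2=1,\ \sum_n\operatorname{tr}Z_n=0\Big\}.$$

The following facts are known (Cai and Li 2021; Canino, Flavi, and Jelisiejew 2025). We include the short proofs.

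**Proposition 1.**

*(a) If $\mathcal T\in\mathbb D_R$, then $\mathscr N(\mathcal T)$ contains $R$ tuples of nonzero idempotents whose sum is the identity tuple.*

*(b) If $E\in\mathscr N(\mathcal T)$ consists of idempotents other than $0$ and $I$, then $\mathcal T\in\mathbb D_2$. The block sizes are the ranks of $E_n$ and $I-E_n$, and $A^{(n)}$ has condition number $O(\|E_n\|)$. The decomposition is real if $\mathcal T$ and $E$ are.*

*(c) If $W\in\mathscr N(\mathcal T)$ consists of nonzero matrices with $W_n^2=0$, then $\mathcal T$ lies in the closure of $\mathbb D_2$.*

*Proof.* (a) Conjugate the coordinate projection onto the $r$th block by $A^{(n)}$.

(b) We have $\mathcal T=E_1\cdots E_N\mathcal T+(I-E_1)\cdots(I-E_N)\mathcal T$. Take $A^{(n)}=[Q,Q']$, where $Q$ and $Q'$ are orthonormal bases of the ranges of $E_n$ and $I-E_n$. The inverse has block rows $Q^*E_n$ and $Q'^*(I-E_n)$.

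(c) Let $\mathcal H=W_1\mathcal T$, which lies in $\bigotimes_n\operatorname{range}W_n$. Let $Q_n$ be the pseudoinverse of $W_n$, and put $\mathcal K=\mathcal T-\sum_nQ_n\mathcal H$. Every $W_n$ annihilates $\mathcal H$ and $\mathcal K$. As $h\to0$,
$$h^{-1}\prod_n\big((W_n+hI)Q_n\big)\mathcal H+(\mathcal K-h^{-1}\mathcal H)\longrightarrow\mathcal T.$$
For $h\neq0$, the two summands are supported in mode $n$ on the complementary nonzero subspaces $(W_n+hI)\operatorname{range}Q_n$ and $\ker W_n$. ∎

We address two questions.

**Q1** If $\mathcal T$ is very close to $\mathbb D_2(\kappa)$, can one efficiently find a reasonably close member of $\mathbb D_2$?

**Q2** How small must $\hat\sigma_2(\mathcal T)$ be to ensure that $\mathcal T$ is close to $\mathbb D_2$?

## 3 Tensors from Networks of Algebras

Both lower bounds come from one construction.

### 3.1 Construction

**Definition 3.** *A network is a finite directed graph, with a loop at each vertex and at most one arrow for each ordered pair of vertices, together with the following data.*

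- *Each vertex $v$ carries a finite-dimensional commutative real algebra $\mathsf A_v$, with a basis whose first element is the unit. This basis is declared orthonormal.*
- *Each arrow $\alpha:v\to w$ carries a linear map $\psi_\alpha:\mathsf A_v\to\mathsf A_w$ with $\psi_\alpha(1)=1$. Loops carry the identity.*

*The network has bound $c_0$ if all dimensions, structure constants and entries of the maps $\psi_\alpha$ are at most $c_0$ in absolute value.*

In this section, constants may depend on $c_0$. Put
$$\mathsf A=\bigoplus_v\mathsf A_v,\qquad\mathsf C=\bigoplus_{\alpha:v\to w}\mathsf A_w.$$
The *tensor of the network* is the $N$-linear form on $\mathsf A\times\mathsf A\times\mathsf C^{N-2}$ given by
$$\mathcal T(\beta,a,c_3,\dots,c_N)=\sum_{\alpha:v\to w}\big\langle\beta_w,\ \psi_\alpha(a_v)\,c_{3,\alpha}\cdots c_{N,\alpha}\big\rangle.\tag{1}$$
Here $d=\dim\mathsf C\ge\dim\mathsf A$. We write $1_v\in\mathsf A$ and $1_\alpha\in\mathsf C$ for the units of the summands.

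**Lemma 1.** *The tensor (1) has full multilinear rank, $\sigma_{\min}(T_{(n)})\ge1$ for all $n$, and $\|\mathcal T\|_F=O(\sqrt d)$.*

*Proof.* There are at most $d$ arrows. They contribute disjoint sets of $O(1)$ bounded entries, which gives the norm bound.

It remains to find an identity matrix among the columns of each unfolding. If $\alpha$ is the loop at $v$, then $\mathcal T(\beta,a,1_\alpha,\dots,1_\alpha)=\langle\beta_v,a_v\rangle$. This handles modes 1 and 2. For any arrow $\alpha:v\to w$ and basis vector $u$ of $\mathsf A_w$, we have $\mathcal T(u,1_v,c,1_\alpha,\dots,1_\alpha)=\langle u,c_\alpha\rangle$. This handles mode 3, and the remaining modes are symmetric to it. ∎

A family $g=(g_v)$ with $g_v\in\mathsf A_v$ acts on $\mathsf A$ by multiplication. It also acts on $\mathsf C$, multiplying the summand of $\alpha:v\to w$ by $g_w$. Call these operators $M_g$ and $M'_g$, and set
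$$Z(g)=\big(M_g,\ M_g^T,\ (M'_g)^T,\dots,(M'_g)^T\big).$$
For this tuple, (1) gives $Z_1\mathcal T=Z_3\mathcal T=\cdots=Z_N\mathcal T$. Moreover, $(Z_1-Z_2)\mathcal T$ is obtained from (1) by replacing each $\psi_\alpha$ with its *defect*
$$a\mapsto g_w\psi_\alpha(a)-\psi_\alpha(g_va).\tag{2}$$

### 3.2 Rigidity

The next lemma applies to arbitrary complex perturbations and needs no bound on $\|Z\|$. This is what allows us to exclude ill conditioned decompositions.

**Lemma 2.** *There is a constant $c_1>0$ with the following property. Let $\mathcal T$ be the tensor of a network with bound $c_0$, let $0<t\le1$, and let $\|\mathcal T'-\mathcal T\|_F\le c_1td^{-3/2}$. Then there is a decomposition $\mathbb C^{I_2}=\bigoplus_v\mathsf A'_v$, with $\dim\mathsf A'_v=\dim\mathsf A_v$, whose summands are invariant under $Z_2^T$ for every $Z\in\mathscr N(\mathcal T')$.*

*Fix such a $Z$, and say that $v$ has color $\lambda$ if $Z_2^T$ acts on $\mathsf A'_v$ as the scalar $\lambda$. Then:*

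*(i) Every vertex with a one-dimensional algebra has a color.*

*(ii) If both ends of an arrow have colors, these colors are equal.*

*(iii) Let $\alpha_i:v\to w_i$ be at most $c_0$ arrows such that $\max_i\|\psi_{\alpha_i}(a)\|\ge t\|a\|/c_0$ for all $a\in\mathsf A_v$. If every $w_i$ has color $\lambda$, then $v$ has color $\lambda$.*

*Proof.* Let $L_\alpha$ and $L'_\alpha$ be the matrices of the slices $(\cdot,\cdot,1_\alpha,\dots,1_\alpha)$ of $\mathcal T$ and $\mathcal T'$. For $\alpha:v\to w$, the matrix $L_\alpha$ has $\psi_\alpha$ in block $(w,v)$ and is zero elsewhere. In particular, the loop at $v$ gives the orthogonal projector $L_{vv}=\Pi_v$ onto $\mathsf A_v$.

By Cauchy–Schwarz, $\sum_v\|L'_{vv}-\Pi_v\|\le c_1t/d$. Hence $G=\sum_vL'_{vv}$ satisfies $\|G-I\|\le c_1t/d$, and $\|G^{-1}\|\le2$ for small $c_1$.

Put $X=Z_2^T$. From $Z_1\mathcal T'=Z_2\mathcal T'$ we get $Z_1L'_\alpha=L'_\alpha X$ for all $\alpha$. Thus $Z_1=GXG^{-1}$, and $X$ commutes with every $G^{-1}L'_\alpha$.

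Number the vertices $1,2,\dots$, and note that there are at most $d$ of them. Let
$$H=\sum_vv\,\Pi_v,\qquad H'=G^{-1}\sum_vv\,L'_{vv}.$$
Then
$$H'-H=G^{-1}\Big(\sum_vv\,(L'_{vv}-\Pi_v)+(I-G)H\Big),$$
so $\|H'-H\|\le4c_1t$. On the circle $|z-v|=1/2$, the resolvent of $H$ has norm 2. If $c_1\le1/32$, that of $H'$ has norm at most 4. The spectral projector $\Pi'_v$ of $H'$ for this circle therefore satisfies $\|\Pi'_v-\Pi_v\|\le16c_1t<1$, and has the same rank as $\Pi_v$.

Let $\mathsf A'_v$ be the range of $\Pi'_v$. These spaces do not depend on $Z$, and their direct sum is $\mathbb C^{I_2}$. They are invariant under $X$, because $X$ commutes with $H'$. This proves the first assertion and (i).

For $\alpha:v\to w$, put $Y_\alpha=\Pi'_wG^{-1}L'_\alpha\Pi'_v$. It commutes with $X$, and $\|Y_\alpha-L_\alpha\|=O(c_1t)$. Since $\|L_\alpha\|\ge1$, we have $Y_\alpha\ne0$ for small $c_1$. Now (ii) follows from $XY_\alpha=Y_\alpha X$.

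For (iii), a unit vector $u\in\mathsf A'_v$ has $\|\Pi_vu\|\ge1/2$. So, for small $c_1$,
$$\max_i\|Y_{\alpha_i}u\|\ge t/(3c_0)-O(c_1t)>0,$$
where we applied the hypothesis to the larger of the real and imaginary parts of $\Pi_vu$. Thus the maps $Y_{\alpha_i}$ have no common kernel in $\mathsf A'_v$. For $u\in\mathsf A'_v$ we have $Y_{\alpha_i}(X-\lambda)u=(X-\lambda)Y_{\alpha_i}u=0$ for every $i$. Hence $Xu=\lambda u$. ∎

## 4 Hardness of Approximate BBTD

This section answers **Q1**.

**Theorem 1.** *Fix $N\ge3$ and constants $\gamma,B>0$. Given a well scaled rational tensor $\mathcal T$ of order $N$, it is NP-hard to distinguish the cases*
$$\operatorname{dist}(\mathcal T,\mathbb D_2(d^\gamma))\le d^{-B}\qquad\text{and}\qquad\operatorname{dist}(\mathcal T,\mathbb D_2)\ge d^{-2}.$$
*That is, a deterministic polynomial time reduction maps satisfiable 3-CNF formulas to the first case and unsatisfiable ones to the second.*

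**Remark 1.** Suppose a polynomial time algorithm, given a well scaled tensor within $\epsilon$ of $\mathbb D_2(\kappa)$, always returned a decomposition in $\mathbb D_2$ with residual at most $(d\kappa)^c\epsilon^{1/c}$, for some constant $c$. Taking $B$ large in Theorem 1 would give P = NP. This holds even if the algorithm is told $\epsilon$, $\kappa$ and the block sizes, and may return complex factors of any condition number.

### 4.1 A Coloring Problem

Fix an integer $b\ge1$. In Sections 4.1 and 4.2, constants may depend on $b$.

**Definition 4.** *Let $\Omega$ be a finite set. A nonempty set $P\subset\{0,1\}^\Omega$ spans a point $x\in\{0,1\}^\Omega\setminus P$ if every real polynomial of degree at most $b$ that vanishes on $P$ also vanishes at $x$.*

We use the following result.

**Lemma 3** (Kothari et al. 2026, Fact 3 and Theorem 4). *Let $f:\{0,1\}^\Omega\to\{0,1\}$. Suppose each of $f^{-1}(0)$ and $f^{-1}(1)$ is the zero set, within the cube, of a real polynomial of degree at most $b$. Then $f$ has a decision tree of depth at most $16b^4$.*

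Such an $f$ depends on at most $J=2^{16b^4}$ coordinates, however large $\Omega$ is. Set $K=J+2$.

Let $\Phi$ be a formula in $m$ variables whose clauses have one to three literals. Below, $U$ and $V$ range over sets of at most $K$ variables. Let $\Omega_U$ be the set of assignments to $U$ that satisfy every clause whose variables lie in $U$. In particular, $\Omega_\emptyset$ has one element. For $V\subset U$, let $\rho:\Omega_U\to\Omega_V$ denote restriction.

A *point* is a pair $(U,x)$ with $x\in\{0,1\}^{\Omega_U}$. A *coloring* $f$ assigns a value $f_U(x)\in\{0,1\}$ to each point. It is *admissible* if:

- **(C1)** $f_V(y)=f_U(y\circ\rho)$ whenever $V\subset U$;
- **(C2)** whenever $P\subset\{0,1\}^{\Omega_U}$ spans $x$ and $f_U$ is constant on $P$, it takes the same value at $x$.

A satisfying assignment $s$ defines the coloring
$$e_U(x)=x(s|_U),\tag{3}$$
which obeys (C1) and has degree one on each cube.

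**Lemma 4.** *If a nonconstant admissible coloring $f$ exists, then $\Phi$ is satisfiable. If moreover $\Phi$ has only one satisfying assignment, then $f=e$ or $f=1-e$.*

*Proof.* Let $P$ be a nonempty color class of $f_U$. By (C2), for each $x\notin P$ there is a polynomial of degree at most $b$ that vanishes on $P$ but not at $x$. A generic linear combination of these has zero set exactly $P$. An empty class is the zero set of the polynomial 1. By Lemma 3, the set $\operatorname{Rel}(U)\subset\Omega_U$ of coordinates on which $f_U$ depends has at most $J$ elements.

For $V\subset U$, condition (C1) gives
$$\operatorname{Rel}(V)\subset\rho(\operatorname{Rel}(U)).\tag{4}$$
Equality holds if $\rho$ is injective on $\operatorname{Rel}(U)$, since $f_V$ is then $f_U$ with its relevant coordinates renamed.

Let $r=\max_U|\operatorname{Rel}(U)|$. If $r=0$, then (C1) with $V=\emptyset$ makes $f$ constant. So $1\le r\le J$. Any $r$ distinct assignments are distinguished by at most $r-1$ variables. By the equality case of (4), there is therefore a set $V$ with $|V|\le r-1$ and $|\operatorname{Rel}(V)|=r$. By (4) and the maximality of $r$, restriction is a bijection $\operatorname{Rel}(U')\to\operatorname{Rel}(U)$ whenever $V\subset U\subset U'$.

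Each $\omega\in\operatorname{Rel}(V)$ thus has a unique extension $\omega_U\in\operatorname{Rel}(U)$ for every $U\supset V$. These extensions are compatible under restriction, so they are the restrictions of one global assignment. Adding the variables of any clause to $V$ gives a set $U$ with $|U|\le K$, and $\omega_U\in\Omega_U$. Hence the global assignment satisfies $\Phi$. We obtain $r$ distinct satisfying assignments in this way.

If $s$ is the only satisfying assignment, then $r=1$, $V=\emptyset$, and $\operatorname{Rel}(U)=\{s|_U\}$ for all $U$. By (C1), $f_U(x)=f_\emptyset(x(s|_U))$. Since $f_\emptyset$ is nonconstant, $f$ equals $e$ or $1-e$. ∎

### 4.2 The Reduction

We now build a network that enforces admissibility. Condition (C2) is enforced by a chain of $b$ maps that together shrink polynomials of degree $k\le b$ by the factor $t^k$. No single link can be broken by a perturbation much smaller than $t$. Yet a coloring of degree one can be made exact at cost $O(t^b)$.

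Let $0<t\le1$ be rational.

**Points.** Each point is a vertex with algebra $\mathbb R$. For $V\subsetneq U$, add an identity arrow $(V,y)\to(U,y\circ\rho)$.

**Chains.** Consider a triple $(U,P,x)$ in which $P\subset\{0,1\}^{\Omega_U}$ spans $x$. Let $F_k\subset\mathbb R^P$ consist of the restrictions of polynomials of degree at most $k$. Choose a rational basis $u_1=1,u_2,\dots,u_{|P|}$ of $\mathbb R^P$ that contains a basis of each $F_k$. Let $k_i$ be the least $k$ with $u_i\in F_k$. Since $P$ spans $x$, there is a rational linear functional $\phi$ on $\mathbb R^P$ such that
$$\phi(p|_P)=p(x)\quad\text{whenever }\deg p\le b.\tag{5}$$

Add new vertices $v_0,\dots,v_b$. Each carries the algebra $\mathbb R^P$ with pointwise multiplication, and $v_j$ has the basis $\big(t^{\min(k_i,j)}u_i\big)_i$. Add the arrows

- $v_j\to v_{j-1}$ for $1\le j\le b$, carrying the identity of $\mathbb R^P$;
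- $v_0\to(U,y)$ for each $y\in P$, carrying evaluation at $y$;
- $v_b\to(U,x)$, carrying $\phi$.

Finally, add all loops, and let $\mathcal T$ be the tensor of this network.

**Size.** As $|\Omega_U|\le2^K$, the bases and functionals can be taken from a finite list depending only on $b$. The product $u_iu_{i'}$ involves only those $u_l$ with $k_l\le k_i+k_{i'}$. Since $k\mapsto\min(k,j)$ is nondecreasing and subadditive, the structure constants contain no negative power of $t$. The matrix of $v_j\to v_{j-1}$ is diagonal with entries $1$ or $t$. The evaluations out of $v_0$ are jointly injective and do not depend on $t$.

Hence the network has a bound $c_0$ depending only on $b$. We may choose $c_0$ so that Lemma 2(iii) applies to each arrow $v_j\to v_{j-1}$, and to the set of evaluations out of each $v_0$. The dimension $d$ is independent of $t$ and satisfies $m\le d=O(m^K)$.

**Proposition 2.**

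*(a) If $\Phi$ is satisfiable, there is a tensor $\mathcal T_0\in\mathbb D_2(O(1/t))$ with $\|\mathcal T-\mathcal T_0\|_F=O(\sqrt d\,t^b)$. It is the tensor of a network with bound $O(1)$.*

*(b) If $\Phi$ is unsatisfiable, then $\operatorname{dist}(\mathcal T,\mathbb D_2)\ge c_1td^{-3/2}$.*

*(c) If $\Phi$ has exactly one satisfying assignment, then $\operatorname{dist}(\mathcal T,\mathbb D_3)\ge c_1td^{-3/2}$.*

*Proof.* (a) Let $e$ be the coloring (3). Define a family $g$ of idempotents by taking $e_U(x)$ at the point $(U,x)$, and $e_U|_P$ at each vertex in the chain of $(U,P,x)$. The defect (2) vanishes on all arrows except possibly those carrying a functional $\phi$.

For such an arrow, let $\chi$ be whichever of $e_U$ and $1-e_U$ equals 1 at $x$. Replace $\phi$ by $\phi'(a)=\phi(\chi a)$. Since $\chi e_U=e_U(x)\chi$ on the cube, $\phi'$ has zero defect. If $k_i\le b-1$, then $\phi'(u_i)=\phi(u_i)$ by (5), because $\chi$ has degree one. In particular, $\phi'(1)=1$. If $k_i\ge b$, the corresponding basis vector at $v_b$ is $t^bu_i$. Therefore $\|\phi'-\phi\|=O(t^b)$.

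The tensor $\mathcal T_0$ of the modified network thus satisfies $\|\mathcal T-\mathcal T_0\|_F=O(\sqrt d\,t^b)$, and $Z(g)\in\mathscr N(\mathcal T_0)$. Multiplication by $e_U$ maps $F_k$ into $F_{k+1}$, so its matrix at every $v_j$ has entries $O(1/t)$. Hence every matrix of $Z(g)$ has norm $O(1/t)$.

Complementing all coordinates of all cubes preserves spanning and commutes with $y\mapsto y\circ\rho$. It therefore defines an automorphism of the graph, and this automorphism exchanges $e$ and $1-e$. So every matrix of $Z(g)$ has rank equal to its nullity. Proposition 1(b) now gives (a).

(b) and (c). Let $\|\mathcal T'-\mathcal T\|_F\le c_1td^{-3/2}$, and let $E\in\mathscr N(\mathcal T')$ be a tuple of idempotents. By Lemma 2(i), it defines a coloring $f$ of the points with values in $\{0,1\}$. Lemma 2(ii) gives (C1).

Suppose all points of $P$ have color $\lambda$. Lemma 2(iii) gives the color $\lambda$ to $v_0,v_1,\dots,v_b$ in turn, and (ii) then gives it to $(U,x)$. This proves (C2). The same argument shows that if $f$ is constant, then all vertices have the same color, so $E_2\in\{0,I\}$.

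If $\mathcal T'\in\mathbb D_2$, Proposition 1(a) therefore yields a nonconstant admissible coloring. By Lemma 4, $\Phi$ is satisfiable. This proves (b).

If $\mathcal T'\in\mathbb D_3$, we get three nonconstant admissible colorings. They sum to 1 at each point, because the spaces $\mathsf A'_v$ do not depend on $E$. Under the hypothesis of (c), each equals $e$ or $1-e$. Two of them then coincide, and the sum is at least 2 at some point. This contradiction proves (c). ∎

*Proof of Theorem 1.* We may assume that $\gamma\le1/2$ is rational. Choose
$$b=\lceil2(B+1)/\gamma\rceil,\qquad t=1/\lceil d^{\gamma/2}\rceil.$$
This is not circular, since $d$ does not depend on $t$. The tensor $\mathcal T$ is computable in polynomial time.

By adding new variables fixed by unit clauses, we can make $d$ exceed any constant without changing the number of satisfying assignments. For large $d$, Lemma 1 shows that $\mathcal T$ and $\mathcal T_0$ are well scaled, and
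$$O(1/t)\le d^\gamma,\qquad O(\sqrt d\,t^b)\le d^{-B},\qquad c_1td^{-3/2}\ge2d^{-2}.\tag{6}$$
Proposition 2(a) and (b) complete the proof. ∎

### 4.3 Gaussian Noise

The experiments of Cai and Li add independent Gaussian noise to an exactly decomposable tensor. For worst-case signals, this kind of noise is no easier. The signal may even be required to be far from every three-term decomposition, so that its number of blocks is unambiguous.

**Theorem 2.** *Fix $N\ge3$, $\gamma>0$ and an integer $B\ge2$. Unless NP = RP, no randomized polynomial time algorithm has the following property for all large $d$.*

*Let $\mathcal T_0\in\mathbb D_2(d^\gamma)$ be any well scaled tensor with $\operatorname{dist}(\mathcal T_0,\mathbb D_3)\ge d^{-2}$, and let $\mathcal G$ have independent standard normal entries. Given $\mathcal T_0+d^{-B}\mathcal G$, the algorithm returns, with probability at least $2/3$, the core and factors of a member of $\mathbb D_2$ within $d^{-2}$ of $\mathcal T_0$.*

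*Here inputs are rounded to polynomially many bits, and outputs have rational real and imaginary parts.*

*Proof.* Let $\Phi$ have at most one satisfying assignment. Build $\mathcal T$ as in Theorem 1, with $B+1$ in place of $B$. Run the algorithm on $\mathcal T+d^{-B}\mathcal G$. The rounded input can be sampled in polynomial time with total variation error at most $1/d$. Accept if the output is a valid two-term decomposition at distance less than $2d^{-2}$ from $\mathcal T$.

If $\Phi$ is unsatisfiable, we never accept, by Proposition 2(b) and (6). Otherwise $\|\mathcal T-\mathcal T_0\|_F\le d^{-B-1}$, and Proposition 2(c) with (6) gives $\operatorname{dist}(\mathcal T_0,\mathbb D_3)\ge d^{-2}$. The laws of $\mathcal T+d^{-B}\mathcal G$ and $\mathcal T_0+d^{-B}\mathcal G$ have total variation distance at most $d^B\|\mathcal T-\mathcal T_0\|_F\le1/d$. So we accept with probability at least $2/3-2/d$.

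We have decided satisfiability with one-sided error for formulas with at most one solution. By Valiant and Vazirani (1986), this implies NP = RP. ∎

## 5 The Exponent of a Gap-Free Bound

This section answers **Q2**. Its results need no complexity assumption.

### 5.1 An Example

**Theorem 3.** *There is a constant $c>0$ with the following property. For every $\ell\ge1$ and $0<t\le1$, there is a real tensor of full multilinear rank with $d=4\ell+7$, $\|\mathcal T\|_F=O(\sqrt d)$ and $\sigma_{\min}(T_{(n)})\ge1$ for all $n$, such that*
$$\hat\sigma_2(\mathcal T)\le t^\ell\qquad\text{and}\qquad\operatorname{dist}(\mathcal T,\mathbb D_2)\ge c\,t\,d^{-3/2}.$$

*Proof.* Take vertices $v_0,\dots,v_\ell$ with algebra $\mathbb R[y]/(y^2)$ and basis $(1,y)$, and two vertices $w,w'$ with algebra $\mathbb R$. Besides the loops, use the arrows

- $v_j\to v_{j+1}$, with $y\mapsto ty$;
- $v_\ell\to w$, with $y\mapsto0$;
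- $v_\ell\to w'$, with $y\mapsto1$;
- $w\to w'$, with the identity.

This network has bound 3 and $d=4\ell+7$. Lemma 1 gives the claims about norms and unfoldings.

Let $g$ equal $t^jy$ at $v_j$, and 0 at $w$ and $w'$. The only nonzero defect is on $v_\ell\to w'$, and it contributes a single tensor entry $-t^\ell$. The matrices of $Z(g)$ are nilpotent, and $\|M_g\|_F\ge1$. Hence $\hat\sigma_2\le t^\ell$.

Now let $\|\mathcal T'-\mathcal T\|_F\le c_1td^{-3/2}$ and $Z\in\mathscr N(\mathcal T')$. By Lemma 2(i) and (ii), $w$ and $w'$ have a common color. By (iii), it passes to $v_\ell$ and then to $v_{\ell-1},\dots,v_0$. So $Z_2$ is scalar, and Proposition 1(a) shows that $\mathcal T'\notin\mathbb D_2$. ∎

**Remark 2.** For $t=1/2$, the linear system has a nonscalar approximate solution with residual $2^{-\Omega(d)}$. Yet every decomposition in $\mathbb D_2$ has residual $\Omega(d^{-3/2})$. No choice of clustering method can repair this, because no accurate decomposition exists.

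### 5.2 A Matching Upper Bound

**Theorem 4.** *There is a constant $C=C(N)$ with the following property. Let $\mathcal T$ have full multilinear rank and $\|\mathcal T\|_F\le1$, and put $\mu=\min_n\sigma_{\min}(T_{(n)})$. Then*
$$\operatorname{dist}(\mathcal T,\mathbb D_2)\le\frac{2d}{\mu}\,\hat\sigma_2(\mathcal T)^{1/(Cd)}.$$

**Remark 3.** Normalize the tensor of Theorem 3 to unit norm, so that $\mu=\Omega(d^{-1/2})$, and let $t\to0$. This shows that the exponent in Theorem 4 cannot exceed $4/(d-7)$ when $d=4\ell+7$, even if the prefactor may depend arbitrarily on $d$ and on a lower bound for $\mu$. The best exponent is thus $\Theta(1/d)$. The nearby decomposition in Theorem 4 may be complex and ill conditioned.

For the proof, identify a tuple $Z$ with the block diagonal matrix $\operatorname{diag}(Z_1,\dots,Z_N)$ of order $D=\sum_nI_n\le Nd$. Define the seminorm
$$\operatorname{res}(Z)=\max_{n,k}\|(Z_n-Z_k)\mathcal T\|_F.$$
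It is at most $2\|Z\|$, since $\|\mathcal T\|_F\le1$.

**Lemma 5.** *Suppose $W^2=0$ and every nonzero singular value of $W$ is at least $\sigma$. Then there is a tensor $\mathcal T'$ with $W\in\mathscr N(\mathcal T')$ and $\|\mathcal T-\mathcal T'\|_F\le C_0\operatorname{res}(W)/\sigma$, where $C_0=N2^{N/2}$.*

*Proof.* The range of $W_n$ lies in its kernel. Its singular value decomposition therefore splits $\mathbb C^{I_n}$ orthogonally into invariant planes and lines. A plane has an orthonormal basis $u_0,u_1$ with $W_nu_1=w_nu_0$, $W_nu_0=0$ and $w_n\ge\sigma$. A line is spanned by a unit vector $u_0$ with $W_nu_0=0$, and we give it the weight $w_n=0$.

The tensor space is the orthogonal sum of the products of one summand from each mode. Each product is invariant under all $W_n$, so we treat the products separately.

In one product, write $\mathcal T_S$ for the coordinate having $u_1$ exactly in the modes of $S$. Then $(W_n\mathcal T)_S=w_n\mathcal T_{S\cup\{n\}}$ if $n\notin S$ and $w_n>0$, and $(W_n\mathcal T)_S=0$ otherwise. Let $\varrho$ be the largest norm of the components of the tensors $(W_n-W_k)\mathcal T$ in this product. Define $\mathcal T'$ as follows.

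- Keep the coordinate $\mathcal T_\emptyset$.
- If $S$ contains distinct $n$ and $k$, set $\mathcal T'_S=0$. The coordinate $S\setminus\{n\}$ of $(W_n-W_k)\mathcal T$ is $w_n\mathcal T_S$, so the change is at most $\varrho/\sigma$.
- Choose $k$ with $w_k$ minimal, and let $\lambda=(W_k\mathcal T)_\emptyset$. Whenever $w_n>0$, set $\mathcal T'_{\{n\}}=\lambda/w_n$. The change is again at most $\varrho/\sigma$.

If some weight is zero, then $\lambda=0$. So in all cases $W_n\mathcal T'=\lambda\,u_0\otimes\cdots\otimes u_0$ in this product, for every $n$. Summing the squared changes over all products gives $\|\mathcal T-\mathcal T'\|_F^2\le2^NN^2\operatorname{res}(W)^2/\sigma^2$. ∎

*Proof of Theorem 4.* It suffices to prove that, for $0<\epsilon<\mu$,
$$\hat\sigma_2\le(\epsilon/2d)^{Cd}\quad\Longrightarrow\quad\operatorname{dist}(\mathcal T,\mathbb D_2)\le\epsilon.\tag{7}$$
Indeed, $\mu\le1$, and the distance is always at most 1 because $0\in\mathbb D_2$.

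Put $\theta=\epsilon/(16C_0D)$ and $M=\theta^{-4D}$. By the definition of $\hat\sigma_2$, there is a traceless $Z$ with $\|Z\|=1$ and $\delta:=\operatorname{res}(Z)\le2\sqrt D\,\hat\sigma_2$. For $C$ large enough in terms of $N$, the hypothesis of (7) gives $\delta\le M^{-3N-4}$.

Let $r$ be the maximum of the spectral radius of $Z$ and the numbers $(\|Z^j\|/M)^{1/j}$ for $1\le j\le D$. Then $r\ge1/M$. The matrix $Y=Z/r$ has spectral radius at most 1, and
$$\|Y^j\|\le M\quad(0\le j\le D),\qquad\operatorname{res}(Y)\le M\delta.$$
By the choice of $r$, either the spectral radius of $Y$ is 1, or $\|Y^j\|=M$ for some $1\le j\le D$.

We first bound the resolvent. The coefficients of the characteristic polynomial $p$ of $Y$ have absolute sum at most $2^D$. Write
$$\frac{p(z)-p(y)}{z-y}=\sum_{j<D}h_j(z)y^j.$$
Then $|h_j(z)|\le4^D$ for $|z|\le2$. By Cayley–Hamilton, $(zI-Y)^{-1}=p(z)^{-1}\sum_jh_j(z)Y^j$. If $\Delta(z)$ is the distance from $z$ to the spectrum of $Y$, we obtain
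$$\|(zI-Y)^{-1}\|\le D4^DM\,\Delta(z)^{-D}\qquad(|z|\le2).\tag{8}$$

**Case 1: the spectral radius is 1.** Multiply $Y$ by a scalar of modulus one so that 1 is an eigenvalue. As $Y$ is traceless, some eigenvalue has nonpositive real part. There is thus a line $\operatorname{Re}z=\xi$, with $0<\xi<1$, at distance at least $1/(2D)$ from the spectrum.

Let $E$ be the spectral projector for the region $\{|z|\le2,\ \operatorname{Re}z\ge\xi\}$. Then $E\ne0,I$. The boundary of the region has length at most $4\pi$, and on it (8) is at most $D(8D)^DM\le M^2$. The blocks $R_n=(zI-Y_n)^{-1}$ satisfy
$$(R_n-R_k)\mathcal T=R_nR_k(Y_n-Y_k)\mathcal T.$$
Integrating gives $\|E\|\le2M^2$ and $\operatorname{res}(E)\le2M^5\delta$.

Set $\mathcal T'=E_1\cdots E_N\mathcal T+(I-E_1)\cdots(I-E_N)\mathcal T$, so that $E\in\mathscr N(\mathcal T')$. The difference $\mathcal T-\mathcal T'$ is a sum of $2^N-2$ mixed products applied to $\mathcal T$. Each contains a factor $E_n(I-E_k)=E_n(E_n-E_k)$. Therefore
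$$\|\mathcal T-\mathcal T'\|_F\le2^N(3M^2)^{N-1}\cdot2M^5\delta\le M^{3N+3}\delta\le\epsilon.$$

**Case 2: $\|Y^j\|=M$.** Put $W=Y^j/M$, so that $\|W\|=1$. Cauchy's formula on $|z|=2$, together with (8), gives
$$\|W^2\|\le2D16^D/M\le\theta^{2D}.$$
The identity $Y_n^j-Y_k^j=\sum_{i<j}Y_n^iY_k^{j-1-i}(Y_n-Y_k)$ gives $\operatorname{res}(W)\le DM^2\delta\le\theta^{4D}$.

Let $1=s_1\ge\cdots\ge s_D$ be the singular values of $W$, and put $s_{D+1}=0$. Take the first $q$ with $s_{q+1}\le\theta s_q$. Then $s:=s_q\ge\theta^{D-1}$. Let $\Pi$ be the orthogonal projector onto the first $q$ left singular vectors. It is a spectral projector of $WW^*$, so it is block diagonal.

We have $\|(I-\Pi)W\|\le\theta s$. Every unit vector in the range of $\Pi$ is $Wu$ for some $\|u\|\le1/s$, so $\|W\Pi\|\le\|W^2\|/s\le\theta s$. Hence $W'=\Pi W(I-\Pi)$ satisfies
$$W'^2=0,\qquad\|W-W'\|\le2\theta s,\qquad\operatorname{res}(W')\le5\theta s.$$
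Its rank is at most $q$, and its $q$th singular value is at least $s/2$. Lemma 5 gives $\mathcal T'$ with $0\neq W'\in\mathscr N(\mathcal T')$ and $\|\mathcal T-\mathcal T'\|_F\le10C_0\theta\le\epsilon$.

In both cases $\mathcal T'$ has full multilinear rank, since $\epsilon<\mu$. A member of $\mathscr N(\mathcal T')$ that vanishes in one mode therefore vanishes in all modes. So $E_n\ne0,I$ for every $n$ in Case 1, and $W'_n\ne0$ for every $n$ in Case 2. By Proposition 1(b) or (c), $\mathcal T'$ lies in the closure of $\mathbb D_2$. This proves (7). ∎

## 6 Concluding Remarks

With nonsingular factors, exact CPD and exact BBTD are both problems of linear algebra, but they behave differently under noise. Conditioning of the factors gives a polynomial stability guarantee for the CPD. For the BBTD it cannot, unless P = NP, even when the block sizes are known. A polynomial guarantee must therefore involve further parameters, such as the separation used by Cai and Li. Without such parameters, $\hat\sigma_2$ controls the distance to a decomposable tensor only with exponent $\Theta(1/d)$.

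Our lower bounds concern worst-case signals, and the constants in the reduction are very large. They do not conflict with the good performance reported for random cores. Two cases remain open: factors whose condition number is bounded by an absolute constant, and symmetric tensors such as the cumulants of independent subspace analysis.

## References

Austrin, P.; Guruswami, V.; and Håstad, J. 2017. (2+ε)-Sat is NP-hard. *SIAM J. Comput.* 46(5).

Barto, L.; and Kozik, M. 2022. Combinatorial gap theorem and reductions between promise CSPs. In *SODA*.

Bellare, M.; Goldreich, O.; and Sudan, M. 1998. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM J. Comput.* 27(3).

Bhaskara, A.; Charikar, M.; Moitra, A.; and Vijayaraghavan, A. 2014. Smoothed analysis of tensor decompositions. In *STOC*.

Brooksbank, P. A.; Maglione, J.; and Wilson, J. B. 2020. Exact sequences of inner automorphisms of tensors. *J. Algebra* 545.

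Buczyńska, W.; Buczyński, J.; Kleppe, J.; and Teitler, Z. 2015. Apolarity and direct sum decomposability of polynomials. *Michigan Math. J.* 64(4).

Cai, Y.; and Li, P. 2020. Identification of matrix joint block diagonalization. *arXiv:2011.01111*.

Cai, Y.; and Li, P. 2021. A blind block term decomposition of high order tensors. In *AAAI*.

Cai, Y.; and Li, R.-C. 2017. Perturbation analysis for matrix joint block diagonalization. *arXiv:1703.00591*.

Canino, S.; Flavi, C.; and Jelisiejew, J. 2025. Detecting direct sums of tensors and their limits. *arXiv:2512.05215*.

Chandra, P.; Garg, A.; Kayal, N.; Mittal, K.; and Sinha, T. 2024. Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning. In *ITCS*.

De Lathauwer, L. 2008. Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness. *SIAM J. Matrix Anal. Appl.* 30(3).

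Goyal, N.; Vempala, S.; and Xiao, Y. 2014. Fourier PCA and robust tensor decomposition. In *STOC*.

Gu, M. 1995. Finding well-conditioned similarities to block-diagonalize nonsymmetric matrices is NP-hard. *J. Complexity* 11(3).

Håstad, J. 1990. Tensor rank is NP-complete. *J. Algorithms* 11(4).

Hillar, C. J.; and Lim, L.-H. 2013. Most tensor problems are NP-hard. *J. ACM* 60(6).

Kothari, R.; Kovacs-Deak, M.; Wang, D.; and Yang, R. Z. 2026. Rational degree is polynomially related to degree. *arXiv:2601.08727*.

Valiant, L. G.; and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

Wilson, J. B. 2012. Existence, algorithms, and asymptotics of direct product decompositions, I. *Groups Complex. Cryptol.* 4(1).
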